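\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Q}{\mathbf{Q}}
\renewcommand{\S}{\mathbf{S}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\qle}{\leq_{\Q}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\title{\bf Semidefinite approximations of polynomial images of the cube: the relaxation order in high codimension}
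\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F\subset\R^m$ be the image of $[-1,1]^n$ under a polynomial map of degree at most $d\geq2$, with $m>n$, and let $\B$ be a bounding box certified by sums of squares of the lowest possible order. We study the relaxation order $r$ at which the two semidefinite hierarchies of Magron, Henrion and Lasserre enclose $\F$ in a small fraction of the volume of $\B$. For each fixed $d$, even or odd, the worst-case transition occurs at $m=r(n/r)^{d/2}$, up to powers of $\log n$ and a factor $n^{O(1/r)}$. The upper bound needs no sparsity or randomness assumption on the map. For a generic map, equations of degree $r$ vanishing on $\F$ appear only at $m=r(n/r)^{d}$, up to a logarithm. In particular, for $m=n^a$ with $d/2<a<d$, semidefinite programs of polynomial size approximate $\F$ in the above sense, whereas exact quantifier elimination generically needs polynomials of degree $n^{\Omega(1)}$.
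\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $f=(f_1,\dots,f_m):\R^n\to\R^m$ be a polynomial map of degree at most $d\geq2$, and set
\[
\S:=[-1,1]^n,\qquad \F:=f(\S).
\]
We normalize the outputs so that $\F$ lies in the box $\B:=[-1,1]^m$.

Building on~\cite{Las15,HLS09}, Magron, Henrion and Lasserre~\cite{MHL15} introduced two hierarchies of semidefinite programs, called Method~1 and Method~2. At order $r$ they return sets $\F^1_r,\F^2_r\supset\F$, each defined by one polynomial inequality of degree $2r$. The motivation was that approximate quantifier elimination might be cheaper than exact elimination, and give simpler answers. The convergence theorems of~\cite{MHL15} concern a fixed map as $r\to\infty$, so they leave this expectation open. The programs have size polynomial in $n$ and $m$ only when $r$ is bounded. One therefore has to know how $r$ depends on the dimensions.

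We answer this question for $m>n$, which is the setting of implicitization. Here $\F$ has volume zero, so the error criterion of~\cite{MHL15}, after normalization, is
\[
\varepsilon^j_r:=\frac{\vol(\F^j_r\setminus\F)}{\vol\B}=\frac{\vol\F^j_r}{\vol\B},\qquad j=1,2.
\]

Convergence rates for volume hierarchies were obtained in~\cite{KH18}, and sharp degree bounds for Positivstellens\"atze in~\cite{TB26,ZG26}. These results describe the dependence on the accuracy, with constants depending on the data. They do not locate a threshold in $n$ and $m$.

The closest results come from complexity theory. For Boolean inputs and polynomials with at most $M$ monomials, a random point can be certified to lie outside the image once $m$ is roughly $Mn^{\lceil d/2\rceil}$~\cite{BBKK18}. When each output is a single monomial, the scale $r(n/r)^{d/2}$ is that of semirandom XOR refutation~\cite{GKM22,HKM23}. It was extended to decision trees of bounded depth in~\cite{KPI25} for even depth and in~\cite{GLY25} for all depths. The latter proof expands each output into boundedly many monomials, whereas a bounded polynomial can have coefficients of $\ell_1$ norm $n^{(d-1)/2}$. Random sums of dense tensors are estimated in~\cite{BGJLR24} by covering arguments, which give no certificate. Finally, random dense systems in unconstrained variables are refuted in~\cite{HK22} at the larger scale $r(n/r)^d$.

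\paragraph*{Contribution and general methodology}
We assume that the inclusion $\F\subset\B$ has a sum of squares certificate of the lowest order $\lceil d/2\rceil$ (Assumption~\ref{hyp}). Every polynomial map has such a box. For fixed $d$ and $r\leq n$ we prove the following.
\begin{enumerate}
\item For \emph{every} such map and every $r\geq C$, both methods satisfy
\[
\varepsilon^j_r\leq C\,n^{C/r}(\log n)^C\Bigl(\frac{r(n/r)^{d/2}}{m}\Bigr)^{1/2},
\]
where $C$ depends only on $d$ (Theorem~\ref{th:upper}).
\item If $m\leq r(n/r)^{d/2}/(C\log^{d/2}n)$, there is such a map for which both errors are at least $1-1/n$. For this map, no other positivity certificate can make the objective value of Method~2 small (Theorem~\ref{th:lower}).
\item If $m\leq r(n/r)^{d}/(C\log n)$, then for a generic map every exact description of $\F$ involves a polynomial of degree greater than $r$ (Theorem~\ref{th:exact}).
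\end{enumerate}
Thus, for the required degree, passing from exact to approximate elimination replaces $d$ by $d/2$.

The first item is the main result. We deduce it from a polynomial upper bound on the support function of $\F$ with small mean on $\B$. We use the tensor power, or Kikuchi, matrices of~\cite{WEM19,Has20}, a noncommutative form of the reweighting in~\cite{HKM23}, and variance parameters like those of~\cite{BGJLR24}. As in~\cite{KPI25,GLY25}, the resulting traces are polynomials of low degree in the outputs. These tools suffice for even $d$.

For odd $d$ we start from the Cauchy--Schwarz step used in~\cite{GKM22,HKM23}. The hypergraph decompositions that follow it in those papers do not apply to dense polynomials. We replace them by three ingredients: a Hilbert space factorization extracted from the certificate of the box, a spectral decomposition performed separately for each input variable, and an entropy inequality for sums of dependent random matrices.

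\paragraph*{Structure of the paper}
Section~\ref{sec:prelim} recalls the two methods. Section~\ref{sec:support} states the bound on the support function and proves it in even degree, and Section~\ref{sec:odd} treats odd degree. Section~\ref{sec:methods} gives the upper and lower bounds for the two methods. Section~\ref{sec:compl} compares them with exact elimination.

\section{Notation and Definitions}
\label{sec:prelim}

Throughout, $m>n\geq3$, and $C$ denotes constants depending only on $d$, which may change from line to line. We write $[n]:=\{1,\dots,n\}$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $e_1,e_2,\dots$ is the canonical basis. In expectations, $\y$ is uniformly distributed on $\B$.

The truncated quadratic module $\Q_r(\S)$ consists of the polynomials $\sigma_0+\sum_j\sigma_j(1-x_j^2)$ in which the $\sigma_j$ are sums of squares (SOS) and each term has degree at most $2r$. The same definition applies to other cubes, such as $\B$ and $\S\times\B$. These modules already contain the redundant ball constraints required in~\cite{MHL15}.

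\paragraph*{The two methods}
For $r\geq d$, Method~1 is the semidefinite program
\begin{equation}
\label{eq:m1}
\inf_{q\in\R_{2r}[\y]}\ \E\,q\quad\text{s.t.}\quad q(\y)+|\y-f(\x)|^2\in\Q_r(\S\times\B),
\end{equation}
and Method~2 is
\begin{equation}
\label{eq:m2}
\inf_{v,w\in\R_{2r}[\y]}\ \E\,w\quad\text{s.t.}\quad v\circ f\in\Q_{rd}(\S),\quad w,\ w-1-v\in\Q_r(\B).
\end{equation}
They return $\F^1_r:=\{\y\in\B:q(\y)\geq0\}$ and $\F^2_r:=\{\y\in\B:w(\y)\geq1\}$. To avoid questions of attainment, we allow any feasible solution whose value is within $1/m$ of the infimum.

\begin{assumption}
\label{hyp}
For each $i\in[m]$, one has $1\pm f_i\in\Q_{\lceil d/2\rceil}(\S)$.
\end{assumption}

For an arbitrary map, this holds once each output is bounded by the first SOS relaxation and rescaled accordingly.

\begin{example}
\label{ex:box}
Let $G,G'$ be vectors of polynomials such that $1-|G|^2$ and $1-|G'|^2$ lie in $\Q_{\lceil d/2\rceil}(\S)$. Then $\langle G,G'\rangle$ satisfies the assumption, because
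\[
2(1\pm\langle G,G'\rangle)=|G\pm G'|^2+(1-|G|^2)+(1-|G'|^2).
\]
By telescoping, this covers all monomials of degree at most $d$, hence all polynomials of degree at most $d$ whose coefficients have $\ell_1$ norm at most $1$. It also covers the forms
\[
\nu^{-1}(\x^1)^TO_1\operatorname{diag}(\x^2)\,O_2\cdots\operatorname{diag}(\x^{d-1})\,O_{d-1}\x^d
\]
of~\cite{AA18}, with $\x^l\in\R^\nu$ and orthogonal matrices $O_l$. For normalized Hadamard matrices, their coefficients have $\ell_1$ norm $\nu^{(d-1)/2}$.
\end{example}

\section{A certified bound on the support function}
\label{sec:support}

\begin{theorem}
\label{th:support}
Suppose that Assumption~\ref{hyp} holds, and let $1\leq s\leq t\leq n$ be integers. There are an SOS polynomial $u\in\R_{4t}[\y]$ and SOS polynomials $\sigma_0,\dots,\sigma_n\in\R[\x,\y]$ of degree at most $Ct$ such that
\begin{gather}
\label{eq:cert}
u(\y)-\langle\y,f(\x)\rangle=\sigma_0+\sum_{j=1}^n\sigma_j\,(1-x_j^2),\\
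\label{eq:mean}
\E\,u\leq C\,n^{Cs/t}(\log n)^3\sqrt{m\,(t+s\log n)\,(n/s)^{d/2}}.
\end{gather}
\end{theorem}

The proof occupies this section and the next. We fix
\[
\rho:=n/s,\qquad D:=4(n+1)^{2ds},\qquad \kappa:=D^{1/2t},\qquad \ell:=t+\log D.
\]
All random matrices in the proof have size at most $D$.

\subsection{Certificates from random matrices}

We adjoin a variable $\xi$ and compute modulo the relation $|\x|^2+\xi^2=n$. Write $p\qle p'$ if
\[
p'-p=\sigma_0(\x,\y,\xi)+\sum_j\sigma_j(\x,\y)(1-x_j^2)
\]
modulo this relation, with all $\sigma_j$ SOS. Such inequalities can be added, and multiplied by an SOS in $(\x,\y)$. Each chain of inequalities below involves boundedly many multiplications by polynomials of degree $O(t)$, so all certificates have degree at most $Ct$. The Cauchy--Schwarz inequality holds in this sense by Lagrange's identity.

If $p'-p$ does not involve $\xi$, then $\xi$ can be removed from the certificate. Indeed, the quotient ring is free over $\R[\x,\y]$ with basis $1,\xi$. The component of $(a+b\xi)^2$ along $1$ is $a^2+b^2\sum_j(1-x_j^2)$, and degrees do not increase.

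Write $\cost(p)\leq a$ if $p\qle u$ for some SOS $u\in\R_{4t}[\y]$ with $\E\,u\leq a$. This notion is monotone, subadditive and positively homogeneous. Since $\kappa\leq n^{Cs/t}$, Theorem~\ref{th:support} will follow from
\begin{equation}
\label{eq:goal}
\cost\bigl(\langle\y,f(\x)\rangle\bigr)\leq C\kappa(\log n)^3\sqrt{m\ell\rho^{d/2}}.
\end{equation}

For a constant matrix $W\succ0$, we use the following norm on random symmetric matrices:
\[
\|Y\|_W:=\bigl(\E\tr(W^{-1/2}YW^{-1/2})^{2t}\bigr)^{1/2t}.
\]

\begin{lemma}
\label{lem:cost}
Let $Y(\y)$ be a symmetric matrix polynomial of degree at most $2$, and let $v(\x,\xi)$ be a vector of polynomials of degree $O(t)$. If $\|Y\|_W\leq a$ and $v^TWv\qle b$, with $a,b>0$, then $\cost(v^TYv)\leq2ab$.
\end{lemma}

\begin{proof}
Put $Z:=a^{-1}W^{-1/2}YW^{-1/2}$ and $h:=W^{1/2}v$. The univariate polynomial $1-\lambda+\lambda^{2t}$ is nonnegative, hence SOS. Therefore
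\[
v^TYv=a\,h^TZh\qle a(|h|^2+|Z^th|^2)\qle a(1+\|Z^t\|_F^2)|h|^2\qle ab(1+\|Z^t\|_F^2).
\]
The right-hand side is an SOS in $\R_{4t}[\y]$ with mean at most $2ab$.
\end{proof}

\subsection{Two matrix inequalities}

The first is an operator form of the noncommutative Khintchine inequality.

\begin{lemma}
\label{lem:moments}
Let $A_i$ be symmetric matrices with $\sum_iA_i^2\preceq H$ and $\sum_iA_i^2\preceq\tau\Id$. Let $Z=\sum_i\epsilon_ic_iA_i$ and $Z'=\sum_i\epsilon'_ic'_iA_i$, where $c_i,c'_i\in[-1,1]$ are fixed and the $\epsilon_i,\epsilon_i'$ are independent uniform signs. Then, for all integers $p\geq1$,
\begin{gather}
\label{eq:mom}
\E Z^{2p}\preceq p!\,(4\tau)^{p-1}H,\\
\label{eq:mgf}
\E e^{\pm Z^2/8\tau}-\Id\preceq\frac{H}{4\tau},\qquad
\E e^{\pm Z\otimes Z'/8\tau}-\Id\preceq\frac{H\otimes H}{(8\tau)^2}.
\end{gather}
\end{lemma}

\begin{proof}
For~\eqref{eq:mom} we may absorb $c_i$ into $A_i$. Let $g=\sum_Sg_S\epsilon^S$ be a vector-valued Walsh polynomial of degree at most $j$. The coefficient of $\epsilon^S$ in $Zg$ is
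\[
\sum_{i\in S}A_ig_{S\setminus i}+\sum_{i\notin S}A_ig_{S\cup i}.
\]
The squared norm of the first sum is at most $(j+1)\sum_{i\in S}|A_ig_{S\setminus i}|^2$, and that of the second is at most $\tau\sum_{i\notin S}|g_{S\cup i}|^2$. Summing over $S$ gives $\E|Zg|^2\leq4(j+1)\tau\,\E|g|^2$. For a fixed vector $h$, apply this to $g=Z^jh$ for $j=1,\dots,p-1$, and use $\E|Zh|^2\leq h^THh$. This proves~\eqref{eq:mom}.

The bounds~\eqref{eq:mgf} follow by summing the exponential series. In the second one the odd terms vanish, $\E(Z\otimes Z')^{2p}=\E Z^{2p}\otimes\E Z'^{2p}$, and $(p!)^2/(2p)!\leq1/2$.
\end{proof}

The second is a matrix version of the tail bound for read-$N$ families in~\cite{GLSS15}, and we follow the entropy argument of that paper. We use three classical facts~\cite{Car10}. The relative entropy $\mathrm{D}(a\|b):=\tr a(\log a-\log b)$ is jointly convex on positive definite matrices. It satisfies Klein's inequality $\mathrm{D}(a\|b)\geq\tr(a-b)$. Symmetric matrices satisfy the Golden--Thompson inequality $\tr e^{A+A'}\leq\tr e^Ae^{A'}$.

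\begin{lemma}
\label{lem:read}
Let $\omega_1,\dots,\omega_m$ be independent and finitely valued. Let $(S_j)$ be a finite family of subsets of $[m]$ such that each $i$ belongs to at most $N$ of them, where $N\geq1$. Let $A_j$ be a random symmetric matrix depending only on $(\omega_i)_{i\in S_j}$, and suppose that $\E e^{\pm A_j}-\Id\preceq V_j$ with $V_j\succeq0$. Then
\[
\Bigl\|\sum_jA_j\Bigr\|_W\leq3\kappa,\qquad\text{where } W:=\sum_jV_j+N\ell\,\Id.
\]
\end{lemma}

\begin{proof}
Put $G:=N^{-1}\sum_j(A_j-V_j)$. We first show that $\E\tr e^G\leq D$. Define
\[
\sigma:=\frac{e^G}{\E\tr e^G},\qquad \sigma_S:=\E[\sigma\mid\omega_i,\ i\in S],\qquad \phi(S):=\E\tr\sigma_S\log\sigma_S.
\]
For $i\notin S$ one has $\phi(S\cup i)-\phi(S)=\E\,\mathrm{D}(\sigma_{S\cup i}\|\sigma_S)\geq0$. If $S\subset S'$ and $i\notin S'$, independence shows that $(\sigma_{S\cup i},\sigma_S)$ is a conditional expectation of $(\sigma_{S'\cup i},\sigma_{S'})$. By joint convexity, the increment is therefore nondecreasing in $S$. Adding the elements of each $S_j$ in increasing order yields
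\begin{equation}
\label{eq:shearer}
\sum_j\bigl(\phi(S_j)-\phi(\emptyset)\bigr)\leq\sum_j\sum_{i\in S_j}\bigl(\phi([i])-\phi([i-1])\bigr)\leq N\bigl(\phi([m])-\phi(\emptyset)\bigr).
\end{equation}
Apply Klein's inequality to $\sigma_{S_j}$ and $e^M/\E\tr e^M$, where $M:=A_j+\log\sigma_\emptyset$, and take expectations. With the Golden--Thompson inequality this gives
\[
\E\tr\sigma A_j+\phi(\emptyset)-\phi(S_j)\leq\log\E\tr e^M\leq\log\tr(\sigma_\emptyset\E e^{A_j})\leq\tr\sigma_\emptyset V_j.
\]
Summing over $j$ and using~\eqref{eq:shearer}, we get $\E\tr\sigma G\leq\phi([m])-\phi(\emptyset)$. Hence
\[
\log\E\tr e^G=\E\tr\sigma G-\phi([m])\leq-\phi(\emptyset)\leq\log D.
\]

The same holds with $-A_j$ in place of $A_j$. Let $\lambda$ be the larger of the top eigenvalues of the two matrices $\pm\sum_jA_j-\sum_jV_j$. By Markov's inequality, for $a\geq0$,
\[
\Pr\bigl(\lambda>N\ell(1+a)\bigr)\leq2De^{-\ell(1+a)}\leq e^{-a\ell}.
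\]
The operator norm of $W^{-1/2}(\sum_jA_j)W^{-1/2}$ is at most $\max\{1,\lambda/N\ell\}$. Its $L_{2t}$ norm is thus at most $1+2t/\ell\leq3$, and passing to the trace costs a factor $\kappa$.
\end{proof}

\subsection{Multilinear forms as matrices}

Let $T(\x^1,\dots,\x^p)$ be a multilinear map from $(\R^n)^p$ to a Euclidean space, with $p\leq d$. We abbreviate $T(\x,\dots,\x)$ to $T(\x)$. Call $T$ \emph{tame} if $1-|T|^2\in\Q_C(\S^p)$.

For $J\subset[p]$, let $|T|_J^2\in\R[\x]$ be the sum of $|T|^2$ over all ways of placing basis vectors in the slots of $J$, with $\x$ in the other slots. It is also the mean of $|T|^2$ when independent uniform sign vectors are placed in the slots of $J$. Consequently,
\begin{equation}
\label{eq:tame}
|T|_J^2\qle1\qquad\text{for every tame $T$ and every }J\subset[p].
\end{equation}

\begin{lemma}
\label{lem:polar}
Let $G$ be a vector of polynomials of degree at most $d$ with $2-|G|^2\in\Q_C(\S)$. Then each homogeneous component of $G$ has the form $C\,T(\x)$ with $T$ tame.
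\end{lemma}

\begin{proof}
The polarization of the component of degree $p$ is $1/p!$ times the coefficient of $a_1\cdots a_p$ in $G(\sum_la_l\x^l)$. By interpolation, it is a fixed linear combination of the values of this expression on a fixed finite grid of points $a\in[-1/d,1/d]^p$. For such $a$, Cauchy--Schwarz gives $1-(\sum_la_lx^l_j)^2\in\Q_1(\S^p)$, so $2-|G(\sum_la_l\x^l)|^2\in\Q_C(\S^p)$. A second application of Cauchy--Schwarz bounds the linear combination.
\end{proof}

\begin{lemma}
\label{lem:matrix}
Fix $I\subset[p]$. There are Euclidean spaces $\mathcal H,\mathcal H'$ of dimension at most $(n+1)^{ds}$, and polynomial vectors $\psi(\x,\xi)\in\mathcal H$, $\psi'(\x,\xi)\in\mathcal H'$ of degree at most $ds$ with $|\psi|^2=|\psi'|^2=1$, such that the following holds. To each scalar $p$-linear form $T$ corresponds a constant symmetric matrix $K$ on $\mathcal H\oplus\mathcal H'$, exchanging the two summands, with $\psi^TK\psi'=T(\x)$ and
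\begin{equation}
\label{eq:variance}
|K\psi'|^2=\sum_{J\subset I}c_J\,\rho^{|J|}|T|_J^2,\qquad
|K\psi|^2=\sum_{J\subset[p]\setminus I}c'_J\,\rho^{|J|}|T|_J^2,
\end{equation}
where $c_J,c'_J\in[0,1]$. If the coefficients of $T$ lie in $[-1,1]$, then $\|K\|\leq n^{2d}$.
\end{lemma}

\begin{proof}
Put $\hat\x:=(\x,\xi)/\sqrt n$, so that $|\hat\x|^2=1$, and set $\chi:=\hat\x^{\otimes s}$ and $\chi':=\hat\x^{\otimes(s-1)}$. For $j\in[n]$, let $E_j:(\R^{n+1})^{\otimes(s-1)}\to(\R^{n+1})^{\otimes s}$ be $\sqrt n$ times the average of the $s$ maps that insert a factor $e_j$. Then $\|E_j\|\leq\sqrt n$ and
\begin{equation}
\label{eq:E}
E_j^T\chi=x_j\chi',\qquad \langle E_j\chi',E_{j'}\chi'\rangle=\rho\,\delta_{jj'}+(1-1/s)\,x_jx_{j'}.
\end{equation}
Let $\psi$ be the tensor product with factor $\chi$ in the slots of $I$ and $\chi'$ in the others. Define $\psi'$ with the opposite choice. Let the block of $K$ that maps $\mathcal H'$ to $\mathcal H$ be
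\[
\sum_{j_1,\dots,j_p}T(e_{j_1},\dots,e_{j_p})\ \bigotimes_{l\in I}E_{j_l}\otimes\bigotimes_{l\notin I}E_{j_l}^T.
\]
Applying~\eqref{eq:E} in each slot gives the identities, with $c_J=(1-1/s)^{|I|-|J|}$ and $c'_J=(1-1/s)^{p-|I|-|J|}$. The norm bound is the triangle inequality.
\end{proof}

\subsection{Even degree}

\begin{proposition}
\label{pr:direct}
Let $T_1,\dots,T_m$ be scalar $p$-linear forms, let $I\subset[p]$ and $\theta>0$. Suppose that $\rho^{|J|}|T_i|_J^2\qle\theta$ for all $i$, whenever $J\subset I$ or $J\subset[p]\setminus I$. Then
\[
\cost\Bigl(\sum_iy_iT_i(\x)\Bigr)\leq C\kappa\sqrt{mt\theta}.
\]
\end{proposition}

\begin{proof}
Take $K_i$ from Lemma~\ref{lem:matrix}, and put
\[
v:=\psi+\psi',\qquad Y:=\sum_iy_iK_i,\qquad W:=\sum_iK_i^2+m\theta\,\Id.
\]
Then $v^TYv=2\sum_iy_iT_i(\x)$, and $v^TWv\qle Cm\theta$ by~\eqref{eq:variance}. The matrices $A_i:=W^{-1/2}K_iW^{-1/2}$ satisfy $\sum_iA_i^2\preceq(m\theta)^{-1}\Id$. Conditioning on the $|y_i|$ and using~\eqref{eq:mom}, we get $\|Y\|_W\leq2\kappa\sqrt{t/(m\theta)}$. Lemma~\ref{lem:cost} concludes.
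\end{proof}

Put $k:=\lfloor d/2\rfloor\geq1$. The identity
\[
2(1-f_i^2)=(1-f_i)^2(1+f_i)+(1+f_i)^2(1-f_i)
\]
shows that Lemma~\ref{lem:polar} applies to $f_i$. For a homogeneous component of degree $p\leq2k$, split the slots into two sets of size at most $k$. By~\eqref{eq:tame}, Proposition~\ref{pr:direct} applies with $\theta=\rho^k$. All components of degree at most $2k$ therefore obey the bound~\eqref{eq:goal}. This proves Theorem~\ref{th:support} for even $d$.

\section{Odd degree}
\label{sec:odd}

Now let $d=2k+1$. Only the homogeneous components of degree $d$ remain. Any splitting of their slots has a side of size at least $k+1$, so Proposition~\ref{pr:direct} gives $\rho^{k+1}$ in place of the required $\rho^{k+1/2}$.

\subsection{Forms with few variables in one slot}

\begin{proposition}
\label{pr:odd}
Let $N,\alpha,\beta\geq1$, and let $U_1,\dots,U_m\subset[n]$ have at most $N$ elements each. For $j\in U_i$, let $T_{ij}$ be a scalar $2k$-linear form with coefficients in $[-1,1]$. Let $K_{ij}$ be its matrix from Lemma~\ref{lem:matrix}, for one common choice of $I$. Suppose that, for all $i$ and $j\in U_i$,
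\begin{equation}
\label{eq:hypodd}
|K_{ij}\psi'|^2\qle\alpha,\qquad \sum_{j\in U_i}|K_{ij}\psi|^2\qle\beta,\qquad \sum_{j\in U_i}T_{ij}(\x)^2\qle1.
\end{equation}
Then
\[
\cost\Bigl(\sum_iy_i\sum_{j\in U_i}x_jT_{ij}(\x)\Bigr)\leq C\kappa\,(\log n)\sqrt{m\Theta},
\]
where $\Theta:=n+N\sqrt{\alpha\beta n\ell}+\ell N\beta+\ell N^2\alpha$.
\end{proposition}

\begin{proof}
\emph{Step 1: balancing the indices.}
Split each set $\{i:j\in U_i\}$ into as few groups as possible of size at most $\lceil mN/n\rceil\leq2mN/n$. There are at most $2n$ groups in total. From now on, $j$ indexes these groups $S_j$, and $z_j$ is the coordinate of $\x$ attached to $S_j$. Each $i$ lies in at most $N$ groups. Define
\[
H_j:=\sum_{i\in S_j}K_{ij}^2,\qquad L_j:=\psi^TH_j\psi,\qquad L'_j:=\psi'^TH_j\psi'.
\]
By~\eqref{eq:variance}, $L_j$ and $L'_j$ are SOS in $\x$ alone, so they may multiply inequalities. Since $L'_j\qle2\alpha mN/n$, we obtain
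\begin{equation}
\label{eq:loads}
\sum_jL_j\qle m\beta,\qquad\sum_jL'_j\qle mN\alpha,\qquad\sum_jL_jL'_j\qle\Lambda:=\frac{2N\alpha\beta m^2}{n}.
\end{equation}

\emph{Step 2: spectral decomposition.}
Set $\tau:=\sqrt{\Lambda/(N\ell)}$ and $\tau_l:=2^l\tau$, so that
\begin{equation}
\label{eq:tau}
n\Lambda/\tau=nN\ell\tau=mN\sqrt{2\alpha\beta n\ell}\leq Cm\Theta.
\end{equation}
Let $P_{jl}$ be the spectral projection of $H_j$ on $[0,\tau_l]$, and let $\Pi_{jl}:=P_{jl}-P_{j,l-1}$ for $l\geq1$. These projections preserve $\mathcal H$ and $\mathcal H'$. Put
\[
R_{ij}:=P_{j0}K_{ij}P_{j0},\qquad B_{ijl}:=P_{jl}K_{ij}P_{jl}-\tfrac12\Pi_{jl}K_{ij}\Pi_{jl}.
\]
Telescoping the matrices $P_{jl}K_{ij}P_{jl}$ gives
\begin{equation}
\label{eq:split}
K_{ij}=R_{ij}+\sum_{l\geq1}(\Pi_{jl}B_{ijl}+B_{ijl}\Pi_{jl}).
\end{equation}
Only $C\log n$ levels $l$ occur, because $\|H_j\|\leq mn^C$ and $\tau\geq mn^{-C}$. For every orthogonal projection $P$ one has $\sum_i(PK_{ij}P)^2\preceq PH_jP$. Hence
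\begin{equation}
\label{eq:varRB}
\sum_iR_{ij}^2\preceq P_{j0}H_jP_{j0},\qquad\sum_iB_{ijl}^2\preceq3P_{jl}H_jP_{jl}.
\end{equation}
Note that $P_{jl}H_jP_{jl}$ is bounded both by $H_j$ and by $\tau_l\Id$. We write $R_j(\y):=\sum_{i\in S_j}y_iR_{ij}$ and $B_{jl}(\y):=\sum_{i\in S_j}y_iB_{ijl}$.

\emph{Step 3: the levels $l\geq1$.}
For any $\gamma>0$,
\begin{equation}
\label{eq:amgm}
2\sum_jz_j\langle\Pi_{jl}\psi,B_{jl}(\y)\psi'\rangle\qle\gamma\sum_jz_j^2|\Pi_{jl}\psi|^2+\gamma^{-1}\sum_j|B_{jl}(\y)\psi'|^2.
\end{equation}
Since $\Pi_{jl}\preceq2H_j/\tau_l$, we have
\[
\sum_jz_j^2|\Pi_{jl}\psi|^2\qle\frac2{\tau_l}\sum_jz_j^2L_j\qle\frac2{\tau_l}\sum_jL_j\qle\frac{2m\beta}{\tau_l}.
\]
For the other sum, condition on the $|y_i|$ and put $A_j:=B_{jl}(\y)^2/(24\tau_l)$. By~\eqref{eq:mgf} and~\eqref{eq:varRB}, Lemma~\ref{lem:read} applies with $V_j=H_j/(4\tau_l)$. The resulting matrix $W$ does not depend on the conditioning, so $\|\sum_jA_j\|_W\leq3\kappa$ holds unconditionally. Lemma~\ref{lem:cost} and~\eqref{eq:loads} now give
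\[
\cost\Bigl(\sum_j|B_{jl}(\y)\psi'|^2\Bigr)\leq C\kappa\,(mN\alpha+N\ell\tau_l).
\]
After optimizing $\gamma$, the left-hand side of~\eqref{eq:amgm} has cost at most
\[
C\kappa\Bigl(\frac{m^2N\alpha\beta}{\tau_l}+m\ell N\beta\Bigr)^{1/2}\leq C\kappa\sqrt{m\Theta},
\]
by~\eqref{eq:tau}. Exchanging $\psi$ and $\psi'$ gives the same bound, with $m\ell N^2\alpha$ in place of $m\ell N\beta$. Thus each level in~\eqref{eq:split} contributes at most $C\kappa\sqrt{m\Theta}$.

\emph{Step 4: the bottom level.}
Put $a_j:=\psi^TR_j(\y)\psi'$. For $\gamma>0$ one has $2\sum_jz_ja_j\qle2\gamma n+\gamma^{-1}\sum_ja_j^2$. In view of~\eqref{eq:tau}, it suffices to prove
\begin{equation}
\label{eq:bottom}
\cost\Bigl(\sum_ja_j^2\Bigr)\leq C\kappa\,(m+\Lambda/\tau).
\end{equation}
Define
\[
v:=\psi\otimes\psi'+\psi'\otimes\psi,\qquad Y(\y):=\sum_j\bigl(R_j(\y)^{\otimes2}-\E R_j(\y)^{\otimes2}\bigr).
\]
The matrices $R_{ij}$ exchange $\mathcal H$ and $\mathcal H'$, the matrices $H_j$ preserve them, and $\E y_i^2=1/3$. Therefore $|v|^2=2$, $v^T(H_j\otimes H_j)v=2L_jL'_j$, and
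\begin{equation}
\label{eq:center}
\sum_ja_j^2=\tfrac12v^TYv+\tfrac13\sum_{i,j}(\psi^TR_{ij}\psi')^2.
\end{equation}

We first bound the last sum. With $P=P_{j0}$ and $P^\perp=\Id-P\preceq H_j/\tau$,
\[
\psi^TR_{ij}\psi'=T_{ij}(\x)-\langle P^\perp\psi,K_{ij}\psi'\rangle-\langle K_{ij}P\psi,P^\perp\psi'\rangle.
\]
By Cauchy--Schwarz and $PH_jP\preceq H_j$, the squares of either inner product, summed over $i$, are $\qle L_jL'_j/\tau$. So the last term of~\eqref{eq:center} is $\qle m+2\Lambda/\tau$.

Next let $\y'$ be an independent copy of $\y$, and put $\eta:=(\y+\y')/2$ and $\eta':=(\y-\y')/2$. Then
\[
Y(\y)-Y(\y')=2\sum_jR_j(\eta)\otimes R_j(\eta')+2\sum_jR_j(\eta')\otimes R_j(\eta).
\]
The law of $(\eta_i,\eta'_i)$ is invariant under a sign change of either entry. Conditionally on all absolute values, the signs are therefore independent and uniform. Let $\omega_i$ be the pair of signs at $i$. By~\eqref{eq:mgf} and~\eqref{eq:varRB}, Lemma~\ref{lem:read} applies to $A_j=R_j(\eta)\otimes R_j(\eta')/(8\tau)$, and likewise to the reversed products, with
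\[
W=(8\tau)^{-2}\sum_jH_j\otimes H_j+N\ell\,\Id.
\]
By Jensen's inequality, $\|Y\|_W\leq\|Y(\y)-Y(\y')\|_W\leq C\kappa\tau$. Also $v^TWv\qle C(\Lambda/\tau^2+N\ell)$, and $N\ell=\Lambda/\tau^2$. Lemma~\ref{lem:cost} gives $\cost(v^TYv)\leq C\kappa\Lambda/\tau$, which proves~\eqref{eq:bottom}.
\end{proof}

\subsection{Factorization through a Euclidean space}

The next lemma is the only place where the order in Assumption~\ref{hyp} has to be the lowest one.

\begin{lemma}
\label{lem:factor}
The homogeneous component of degree $2k+1$ of each $f_i$ equals $C\langle\Phi(\x),\Psi(\x)\rangle$, where $\Phi$ and $\Psi$ are tame maps into a common Euclidean space, with $k+1$ and $k$ slots respectively.
\end{lemma}

\begin{proof}
Write $1+f_i=|G|^2+\sum_j(1-x_j^2)|G_j|^2$, with $\deg G\leq k+1$ and $\deg G_j\leq k$. Set $G^\pm:=(G,\pm x_1G_1,\dots,\pm x_nG_n)$. Then
\[
1+f_i=\langle G^+,G^-\rangle+\sum_j|G_j|^2.
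\]
The last sum has degree at most $2k$. So the component of degree $2k+1$ is $2\langle G^+_{[k+1]},G^-_{[k]}\rangle$, where brackets indicate homogeneous components. Moreover,
\[
2-|G^\pm|^2=(1-f_i)+\sum_j(1-2x_j^2)|G_j|^2.
\]
Substituting $\x/2$ for $\x$ gives $2-|G^\pm(\x/2)|^2\in\Q_{k+1}(\S)$. Now apply Lemma~\ref{lem:polar} to $G^\pm(\x/2)$.
\end{proof}

We regard $\Psi$ and $\Phi_j:=\Phi(e_j,\cdot,\dots,\cdot)$ as matrices with $n^k$ columns. The following estimate is a form of the mixed norm inequality in~\cite{BH31}.

\begin{lemma}
\label{lem:mixed}
For every orthogonal projection $P$, one has $\sum_j\|P\Phi_j\|_F\leq C\sqrt{\rank P}$.
\end{lemma}

\begin{proof}
Let $h$ be a randomly signed sum of an orthonormal basis of the range of $P$. Let $\epsilon^1,\dots,\epsilon^k$ be independent sign vectors, and put $g_j:=\langle h,\Phi(e_j,\epsilon^1,\dots,\epsilon^k)\rangle$. Placing the signs of the $g_j$ in the first slot of $\Phi$ shows that $\sum_j|g_j|\leq|h|=\sqrt{\rank P}$.

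Each $g_j$ is a $(k+1)$-linear form in independent signs. Thus $\E g_j^2=\|P\Phi_j\|_F^2$, and $\E g_j^4\leq3^{k+1}(\E g_j^2)^2$ by iterating Khintchine's inequality. H\"older's inequality gives $\E|g_j|\geq3^{-(k+1)/2}\|P\Phi_j\|_F$. Sum over $j$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{th:support}}

We decompose each output separately and omit the index $i$. Denote the first slot of $\Phi$ by $0$, the set of its other $k$ slots by $X$, and the set of the $k$ slots of $\Psi$ by $X'$. For an orthogonal projection $P$ and $U\subset[n]$, consider the $d$-linear form
\[
T^{P,U}:=\langle P\Phi(\z_U,\cdot,\dots,\cdot),\Psi(\cdot,\dots,\cdot)\rangle,
\]
where $\z_U$ is the argument in slot $0$ with its coordinates outside $U$ set to zero. It is tame, since
\[
1-\langle P\Phi,\Psi\rangle^2=(1-|\Phi|^2)+|\Phi|^2(1-|\Psi|^2)+\bigl(|\Phi|^2|\Psi|^2-\langle P\Phi,\Psi\rangle^2\bigr).
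\]

The matrix $\Omega:=\Psi\Psi^T$ has trace at most $1$. Below, $a$ and $b$ run over the powers $1,2,4,\dots$ of two that are smaller than $\sqrt\rho$. Let $P_*$ be the spectral projection of $\Omega$ on $[0,\rho^{-1/2}]$. Let $P_a$ be its spectral projection on the remaining eigenvalues in $(1/(2a),1/a]$, so that $\rank P_a\leq2a$. For each $a$, partition $[n]$ into the sets
\begin{align*}
U_{a*}&:=\{j:\|P_a\Phi_j\|_F\leq\rho^{-1/2}\},\\
U_{ab}&:=\{j\notin U_{a*}:1/(2b)<\|P_a\Phi_j\|_F\leq1/b\}.
\end{align*}
Then
\[
\langle\Phi,\Psi\rangle=T^{P_*,[n]}+\sum_aT^{P_a,U_{a*}}+\sum_{a,b}T^{P_a,U_{ab}}.
\]
There are at most $C\log^2n$ labels in this sum. For each label, we bound the cost of $\sum_iy_iT_i(\x)$, where $T_i$ is the corresponding piece of the $i$-th output.

\begin{enumerate}
\item Let $T=T^{P_*,[n]}$. Since $P_*\Omega P_*\preceq\rho^{-1/2}\Id$,
\[
|T|^2_{\{0\}\cup X'}=\sum_j\bigl|\Omega^{1/2}P_*\Phi(e_j,\x,\dots,\x)\bigr|^2\qle\rho^{-1/2}|\Phi|^2_{\{0\}}\qle\rho^{-1/2}.
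\]
Take $I=X$ in Proposition~\ref{pr:direct}. All other relevant sets $J$ have at most $k$ elements, so by~\eqref{eq:tame} we may take $\theta=\rho^{k+1/2}$.

\item Let $T=T^{P_a,U_{a*}}$. For a unit vector $h$ in the range of $P_a$, Lemma~\ref{lem:mixed} in rank one gives
\[
\sum_{j\in U_{a*}}|\Phi_j^Th|^2\leq\rho^{-1/2}\sum_j|\Phi_j^Th|\leq C\rho^{-1/2}.
\]
This is an inequality between quadratic forms in $h$, so
\[
|T|^2_{\{0\}\cup X}=\sum_{j\in U_{a*}}|\Phi_j^TP_a\Psi(\x)|^2\qle C\rho^{-1/2}|\Psi(\x)|^2\qle C\rho^{-1/2}.
\]
Proposition~\ref{pr:direct} applies with $I=\{0\}\cup X$ and $\theta=C\rho^{k+1/2}$.

\item Let $T=T^{P_a,U_{ab}}$. By Lemma~\ref{lem:mixed}, $|U_{ab}|\leq N:=Cb\sqrt a$. For $j\in U_{ab}$, let $T_j$ be the form obtained by placing $e_j$ in slot $0$. Its coefficients lie in $[-1,1]$, and
\[
|T_j|_X^2=|\Phi_j^TP_a\Psi(\x)|^2\qle b^{-2},\qquad\sum_j|T_j|^2_{X'}\qle a^{-1},
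\]
the second bound being proved as in item~1. Moreover, $\sum_j|T_j|_J^2=|T|^2_{\{0\}\cup J}\qle1$ for every $J\subset X\cup X'$. Take $I=X$ in~\eqref{eq:variance}. The terms with $|J|<k$ contribute at most $C\rho^{k-1}$, and $a,b^2\leq\rho$. Hence~\eqref{eq:hypodd} holds with
\[
\alpha=C\rho^k/b^2,\qquad\beta=C\rho^k/a.
\]
These parameters satisfy
\[
N^2\alpha\beta\leq C\rho^{2k},\qquad N\beta\leq Cb\rho^k\leq C\rho^{k+1/2},\qquad N^2\alpha\leq Ca\rho^k\leq C\rho^{k+1/2}.
\]
Since $n=s\rho\leq\ell\rho$, Proposition~\ref{pr:odd} applies with $\Theta\leq C\ell\rho^{k+1/2}$.
\end{enumerate}
In all three cases the cost is at most $C\kappa(\log n)\sqrt{m\ell\rho^{d/2}}$. Summing over the labels proves~\eqref{eq:goal}, and with it Theorem~\ref{th:support}.\qed

\section{Methods 1 and 2: the relaxation order}
\label{sec:methods}

\subsection{Upper bound}

\begin{theorem}
\label{th:upper}
Let $m>n$ and $C\leq r\leq n$, and suppose that Assumption~\ref{hyp} holds. Then, for $j=1,2$,
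\[
\frac{\vol(\F^j_r\setminus\F)}{\vol\B}\leq C\,n^{C/r}(\log n)^C\Bigl(\frac{r(n/r)^{d/2}}m\Bigr)^{1/2}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:support} with $t:=\lfloor r/C_1\rfloor$ and $s:=\lceil t/\log n\rceil$. Here $C_1=C_1(d)$ is large enough for all terms of~\eqref{eq:cert} to have degree at most $2r$. One has
\[
s/t\leq1/t+1/\log n,\qquad t+s\log n\leq Cr\log n,\qquad n/s\leq C(n/r)\log n.
\]
By~\eqref{eq:mean}, it is therefore enough to prove $\varepsilon^j_r\leq(24\,\E u+3)/m$.

For a polynomial $g(\y)$, define
\begin{equation}
\label{eq:wg}
w_g:=\frac6mg+\Bigl(1-\frac3m|\y|^2\Bigr)^2=1+\frac6m(g-|\y|^2)+\frac9{m^2}|\y|^4.
\end{equation}
Since $3y_i^2$ has mean $1$ and variance $4/5$, we have $\E w_g\leq(6\,\E g+1)/m$.

\emph{Method 2.} Put $v:=\frac6m(u-|\y|^2)$. Substituting $\y=f(\x)$ in~\eqref{eq:cert} gives $v\circ f\in\Q_{rd}(\S)$. By~\eqref{eq:wg}, both $w_u$ and $w_u-1-v$ are SOS. So $(v,w_u)$ is feasible for~\eqref{eq:m2}. The returned polynomial $w$ is nonnegative on $\B$, and thus $\varepsilon^2_r\leq\E w\leq(6\,\E u+2)/m$.

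\emph{Method 1.} Let $\gamma:=\sup\{c:|f|^2-c\in\Q_r(\S)\}$, which is finite and nonnegative. By~\eqref{eq:cert}, the polynomial $2u-|\y|^2-c$ is feasible for~\eqref{eq:m1} whenever $c<\gamma$. Hence the returned polynomial $q$ satisfies
\[
\E(q+|\y|^2+\gamma)\leq2\,\E u+1/m.
\]
For fixed $\y\in\B$, both $q(\y)+|\y-f|^2$ and $u(-\y)+\langle\y,f\rangle$ lie in $\Q_r(\S)$. So does $q(\y)+|\y|^2+2u(-\y)+|f|^2$. By the definition of $\gamma$,
\[
g(\y):=q(\y)+|\y|^2+2u(-\y)+\gamma\geq0\qquad\text{on }\B.
\]
On $\F^1_r$ one has $g\geq|\y|^2$, and so $w_g\geq1$. Since $\E g\leq4\,\E u+1/m$, we conclude that $\varepsilon^1_r\leq\E w_g\leq(24\,\E u+3)/m$.
\end{proof}

\subsection{Lower bound}

We transfer the XOR construction of Grigoriev~\cite{Gri01} and Schoenebeck~\cite{Sch08} to the volume criterion, by using parities as the binary digits of the outputs.

\begin{theorem}
\label{th:lower}
Let $d\leq r\leq n$ and $n<m\leq r(n/r)^{d/2}/(C\log^{d/2}n)$. There is a map $f$ of degree at most $d$, satisfying Assumption~\ref{hyp}, such that:
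\begin{enumerate}
\item every feasible solution of~\eqref{eq:m1} or~\eqref{eq:m2} gives an error $\varepsilon^j_r\geq1-1/n$;
\item every $w\in\R_{2r}[\y]$ with $w\geq0$ on $\B$ and $w\geq1$ on $\F$ satisfies $\E w\geq1-1/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $J:=\lceil\log_2((2r+1)^4mn)\rceil$ and $h:=\lceil2rd\log_2(n+1)\rceil$. Then $J\leq C\log n$. For each $e\in[m]\times[J]$, choose independently $a_e\in\mathbb F_2^n$ as a sum of $d$ independent uniform basis vectors. Write $a_I:=\sum_{e\in I}a_e$.

If $|I|=p$, Fourier inversion and Khintchine's inequality give, for every $a\in\mathbb F_2^n$,
\[
\Pr(a_I=a)\leq\E\Bigl|\frac1n\sum_{j=1}^n\epsilon_j\Bigr|^{dp}\leq(dp/n)^{dp/2}.
\]
The hypothesis on $m$ implies $\binom{mJ}p(dp/n)^{dp/2}\leq8^{-p}$ for $1\leq p\leq2h$. There are at most $(n+1)^{2rd}\leq2^h$ vectors of weight at most $2rd$. Since $\sum_{p\geq1}8^{-p}+2^h\sum_{p>h}8^{-p}<1$, we can fix the $a_e$ so that
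\begin{itemize}
\item[(a)] $a_I\neq0$ whenever $0<|I|\leq2h$;
\item[(b)] $a_I$ has weight greater than $2rd$ whenever $h<|I|\leq2h$.
\end{itemize}
Identify $\mathbb F_2^n$ with $\{0,1\}^n$ and set
\[
f_i(\x):=\sum_{j=1}^J2^{-j}\x^{a_{(i,j)}}.
\]
Assumption~\ref{hyp} holds by Example~\ref{ex:box}. For $b\in\{\pm1\}^{m\times J}$, let $\y(b)$ have coordinates $\sum_j2^{-j}b_{(i,j)}$. These points form the grid $\Gamma$ of centers obtained by cutting each side of $\B$ into $2^J$ equal cells.

\emph{Proof of item 1.} Define a linear functional $\mathcal L_b$ on $\R[\x]$ as follows. Put $\mathcal L_b(\x^\alpha):=\prod_{e\in I}b_e$ if $\alpha\equiv a_I\pmod 2$ for some $I$ with $|I|\leq h$, and $\mathcal L_b(\x^\alpha):=0$ otherwise. The set $I$ is unique by~(a). This functional vanishes on the multiples of each $1-x_j^2$. Expanding monomials shows that $\mathcal L_b(p\circ f)=p(\y(b))$ for $p\in\R_{2r}[\y]$.

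It is also nonnegative on squares of polynomials of degree at most $rd$. To see this, call two exponents of degree at most $rd$ equivalent if their sum is congruent to some $a_I$ with $|I|\leq h$. This relation is transitive: the symmetric difference of two such sets $I$ has size at most $2h$, hence at most $h$ by~(b). The moment matrix is thus block diagonal. On the class of $\alpha_0$, its $(\alpha,\alpha')$ entry is $\mathcal L_b(\x^{\alpha+\alpha_0})\mathcal L_b(\x^{\alpha'+\alpha_0})$, so each block is positive semidefinite.

Hence $\mathcal L_b\geq0$ on $\Q_{rd}(\S)$. Applying $\mathcal L_b$ to the constraint of~\eqref{eq:m1} at $\y=\y(b)$ gives $q\geq0$ on $\Gamma$. Applying it to $v\circ f$ in~\eqref{eq:m2} gives $w-1\geq v\geq0$ on $\Gamma$.

Now let $p\in\R_{2r}[\y]$ be nonnegative on $\Gamma$. Round the coordinates of a uniform point of $\B$ to the centers of their cells, one at a time. Each step changes $\Pr(p<0)$ by at most $2r2^{-J}$, since a nonzero univariate restriction of $p$ has roots in at most $2r$ open cells. Therefore $\Pr(p(\y)<0)\leq2rm2^{-J}\leq1/n$.

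\emph{Proof of item 2.} By~(a), the mean of $w\circ f$ over $\{\pm1\}^n$ equals the mean of $w$ over $\Gamma$. The latter is therefore at least $1$.

Let $p$ be a univariate polynomial of degree at most $2r$, nonnegative on $[-1,1]$. Its Legendre expansion gives $\max p\leq(2r+1)^2\E p$, and Markov's inequality for derivatives gives $\max|p'|\leq(2r+1)^4\E p$. Rounding one coordinate thus multiplies the mean of $w$ by at most $1+(2r+1)^42^{-J}\leq1+1/(mn)$. It follows that $1\leq e^{1/n}\E w$.
\end{proof}

\section{Computational considerations}
\label{sec:compl}

\subsection{Exact elimination}

An \emph{exact description} of $\F$ is a Boolean combination of polynomial sign conditions that defines $\F$. The proof below uses the idea of~\cite{SV15} of a map whose image contains all sparse vectors.

\begin{theorem}
\label{th:exact}
Let $1\leq r\leq n<m$, and consider maps $f$ of degree at most $d$.
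\begin{enumerate}
\item If $m>r(2en/r)^d$, then for every $f$ some nonzero polynomial of degree at most $r$ vanishes on $\F$.
\item If $m\leq r(n/r)^d/(C\log n)$, then for all $f$ in a nonempty Zariski open set there is no such polynomial. For these $f$, every exact description of $\F$ involves a polynomial of degree greater than $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the linear map $p\mapsto p\circ f$ from $\R_r[\y]$ to $\R_{rd}[\x]$. In item~1 it has a nonzero kernel, because
\[
\binom{m+r}r\geq(m/r)^r>(2en/r)^{rd}\geq\binom{n+rd}{rd}.
\]

For item~2, injectivity is a Zariski open condition on $f$, so one example suffices. Put $L:=\lceil\log_2(6mr)\rceil\leq C\log n$. Assign each output to $L$ independent uniform buckets among $2r$. The probability that, for some $j\leq r$, some $j$ outputs meet fewer than $j$ buckets is at most $\sum_{j\geq1}(2mr2^{-L})^j<1$. By Hall's theorem, we can fix an assignment in which any $r$ outputs can be matched to distinct buckets.

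Give a bucket with $m_b$ outputs its own $d$ vectors of variables, each of length $\lceil m_b^{1/d}\rceil$. Label its outputs by distinct entries of the tensor product of these vectors. Let $f_i$ be the sum of the entries labelled by $i$. By concavity, the number of variables is at most
\[
2rd\Bigl(1+\bigl(mL/(2r)\bigr)^{1/d}\Bigr).
\]
This is at most $n$ when $C$ is large, since the hypothesis and $m>n$ also force $r\leq n/(4d)$.

Each bucket can produce any vector supported on one of its outputs. So $f(\R^n)$ contains every vector with at most $r$ nonzero coordinates. A nonzero $p\in\R_r[\y]$ has a monomial in at most $r$ variables, and is nonzero on the corresponding coordinate subspace. Thus $p\circ f\neq0$, which proves injectivity.

Finally, suppose that injectivity holds and that $\F$ is described by nonzero polynomials of degree at most $r$. The product of their compositions with $f$ is nonzero, so at some point of $\F$ none of them vanishes. Then $\F$ contains a neighborhood of that point, which is impossible for $m>n$.
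\end{proof}

The maps satisfying Assumption~\ref{hyp} form a convex set with nonempty interior, by Example~\ref{ex:box}. So item~2 applies to almost all of them.

\subsection{Comparison of the two thresholds}

The programs~\eqref{eq:m1} and~\eqref{eq:m2} have size $(n+m)^{O(rd)}$. Solving for $r$ in Theorems~\ref{th:upper}, \ref{th:lower} and~\ref{th:exact} gives the following.

\begin{corollary}
Fix $d\geq2$ and $a>1$. Let $m=\lfloor n^a\rfloor$ with $n$ large, and consider the maps of degree at most $d$ that satisfy Assumption~\ref{hyp}.
\begin{enumerate}
\item If $a>d/2$, there is an order $r$, depending only on $a$ and $d$, at which both methods have error at most $n^{-(a-d/2)/4}$ for all these maps. The programs have size polynomial in $n$.
\item If $a<d/2$, then for either method the least order that guarantees error at most $1/2$ for all these maps is $n^{(d-2a)/(d-2)}$, up to a power of $\log n$.
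\item If $a<d$, then for almost all these maps every exact description of $\F$ has degree at least $n^{(d-a)/(d-1)}/(C\log n)$.
\end{enumerate}
\end{corollary}

For example, take cubic maps with $m=n^{1.6}$. A bounded relaxation order suffices, while exact elimination generically needs degree about $n^{0.7}$.

\section{Discussion and conclusion}

For images of the cube with $m>n$, and boxes certified at the lowest order, we have located the worst-case order of both hierarchies of~\cite{MHL15} up to logarithmic factors. In the range $n^{d/2+\delta}\leq m\leq n^{d-\delta}$, with $\delta>0$ fixed, they return inequalities of bounded degree although no equation of bounded degree exists generically. The conclusion of~\cite{MHL15} suggests looking for other positivity certificates. By Theorem~\ref{th:lower}, these might make each step cheaper, but they cannot lower the degree needed by the objective of Method~2 by more than logarithmic factors.

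Several questions remain open. Our error is measured relative to the box, and the results say nothing about Hausdorff distance or about the case $m\leq n$. The powers of $\log n$ in the upper and lower bounds do not match. Finally, for even $d$ the proof of Theorem~\ref{th:upper} only uses $1\pm f_i\in\Q_{r_0}(\S)$ for some fixed $r_0$, with constants then depending on $r_0$. For odd $d$, this weaker hypothesis gives the exponent $(d+1)/2$, and we do not know whether it gives $d/2$.

\end{document}
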